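# The Cost of Evaluating Constraints One at a Time in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many trials are needed by methods based on the index scheme for one-dimensional Lipschitz problems with $m$ constraints. The Lipschitz constants are known, linear error bounds hold with a fixed constant $\kappa>1$, and the regions defined by the constraints consist of intervals no shorter than the required accuracy $\delta=2^{-n}$. For fixed $m$, the best index method, deterministic or randomized, needs $\Theta(n^{m+1})$ trials in the worst case, whereas an exact penalty method needs $O(n)$. For $m=n$ constraints in a prescribed order, the cost is a power of $1/\delta$, with exponent close to one when $\kappa$ is large. One random permutation of the constraints reduces this cost to $\exp\Theta(\sqrt{n\log n})$, and no way of choosing the order in advance does better.

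**Key words:** Global optimization, index scheme, lower bounds, error bounds, exact penalty, random order of constraints.

## 1. Introduction

Problems with multiextremal constraints are often solved by the index scheme of Strongin and Markin (see [2, 3]). We study its limits on the problem

$$\min\{g_{m+1}(x): x\in[0,1],\ g_j(x)\le0,\ 1\le j\le m\},\tag{1}$$

where $m\ge1$, the feasible region is nonempty, and

$$|g_j(x')-g_j(x'')|\le K_j|x'-x''|,\qquad x',x''\in[0,1],\quad 1\le j\le m+1.\tag{2}$$

A *trial* at $x$ evaluates $g_1(x),g_2(x),\dots$ and stops at the first violated constraint. If there is none, it evaluates the objective. The number $\nu(x)$ of the last function evaluated is the *index* of $x$. An *index method* is any rule, possibly randomized, that chooses each trial point from the values obtained so far.

Sergeyev and Markin [1] combined this scheme with local tuning of Lipschitz estimates. They assumed that the regions defined by the successive constraints have no isolated points, and gave a sufficient condition for convergence. In their experiments the method used fewer trials than an earlier index algorithm and a penalty method. We ask how much further any index method can be accelerated, and whether it can always keep up with a penalty method.

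Let us define a class of problems on which a fast search is possible. Denote by $g^*$ the optimal value in (1), and put

$$u_j=g_j/K_j\quad(j\le m),\qquad u_{m+1}=(g_{m+1}-g^*)/K_{m+1}.$$

For $J\subseteq\{1,\dots,m+1\}$ let

$$U_J(x)=\max\{0,\ u_j(x):j\in J\},\qquad Q(J)=\{x\in[0,1]:U_J(x)=0\}.$$

Let $\delta=2^{-n}$ with an integer $n\ge1$, and let $\kappa\ge1$. The class $\mathcal P(m,n,\kappa)$ consists of the problems (1), (2) such that

$$\operatorname{dist}(x,Q(J))\le\kappa\,U_J(x)\quad\text{for all }x\text{ and }J,\tag{3}$$

$$\text{every component of }Q(J),\ J\subseteq\{1,\dots,m\},\text{ has length at least }\delta.\tag{4}$$

Condition (3) consists of linear error bounds and includes sharpness of the minimum [9, 10]. Such bounds are the usual basis of exact penalties. Condition (4) is a quantitative form of the absence of isolated points. Neither depends on the order of the constraints.

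A *$\delta$-solution* is a feasible point with $u_{m+1}(x)\le\delta$. The *cost* of a method is the expected number of trials up to and including the first trial at a $\delta$-solution. The method knows $m,n,\kappa$ and all $K_j$, and it need not certify its answer.

Let $N(m,n)$ be the least worst-case cost of an index method on $\mathcal P(m,n,\kappa)$. Let $N^\circ(m,n)$ be the same quantity when the method may renumber the constraints once, possibly at random, before its first trial. We prove that for every $\kappa>1$ there are $c,C,n_0>0$, depending only on $\kappa$, such that for $n\ge n_0$

$$\tfrac12\Big(1+\frac{cn}{m+1}\Big)^{m+1}\le N(m,n)\le\Big(1+\frac{Cn}{m+1}\Big)^{m+1},\qquad m\ge1,\tag{5}$$

$$\tfrac12\Big(1+\frac{cn}{m^2}\Big)^{m+1}\le N^\circ(m,n)\le\Big(1+\frac{Cn}{m^2}\Big)^{m+1},\qquad 1\le m\le\sqrt n,\tag{6}$$

$$\tfrac12e^{c\sqrt{n\Lambda}}\le N^\circ(m,n)\le e^{C\sqrt{n\Lambda}},\qquad \sqrt n\le m\le2^n,\tag{7}$$

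where $\Lambda=1+\ln(m/\sqrt n)$. On the same class the algorithm of [1] can need more than $2^{n-1}$ trials, while a penalty method needs $O(n)$.

Later work on the scheme includes branch-and-bound methods [4, 5], further forms of local tuning [6, 7], and an adaptive order of constraints [8]. A minimal length for feasible intervals appears in [5]. These papers give convergence conditions and experiments. Bounds on the number of trials are known for unconstrained Lipschitz optimization [11–13] and for smooth constrained problems with first-order information [14].

The closest result known to us is due to Bei, Chen and Zhang [15]. For linear programs in $d$ variables they prove an $\Omega(m^{\lfloor d/2\rfloor})$ lower bound when an adversary reports only the number of some violated constraint. That bound is trivial for $d=1$, and its oracle gives no function values. We know of no earlier bounds of the form (5)–(7).

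Our algorithm uses Evtushenko's covering step [16]. We analyse it by backward analysis, as in randomized linear programming [17], and obtain a recurrence of the type behind the subexponential simplex bounds [18, 19]. Here $n$ plays the role of the dimension. Hiding a solution in random nested intervals is also a known device (see, e.g., [20]). The main new step in the lower bounds is Lemma 3, which shows that the costs of successive constraints multiply for every method.

Section 2 describes the algorithm, and Sections 3 and 4 prove the upper and lower bounds. Section 5 compares them with the algorithm of [1] and with a penalty method.

## 2. Description of the Algorithm

We call the multiples of $\delta$ in $[0,1]$ *grid points*. By (4), every feasible point is within $\delta$ of a feasible grid point.

A *sweep* from a grid point $x$ executes a trial at $x$ and stops if $x$ is feasible. Otherwise it jumps to

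$$x+\delta\,\lceil u_{\nu(x)}(x)/\delta\rceil\tag{8}$$

and continues in the same way, stopping also if it leaves $[0,1]$. By (2), all skipped grid points violate constraint $\nu(x)$. Hence a sweep finds the first feasible grid point at or after its starting point, if there is one.

**Step 1.** If renumbering is allowed, put the constraints in a uniformly random order. Keep this order from now on.

**Step 2.** Execute a sweep from $0$. Call the feasible point found $\hat x$.

**Step 3.** For $k=1,\dots,n$, put $h=2^{-k}$ and do the following. Execute a sweep from every multiple of $h$ in $[0,1]$ that lies within $(2\kappa+1)h$ of $\hat x$. Then replace $\hat x$ by the best feasible point found so far, taking the leftmost one in case of a tie.

**Step 4.** Return $\hat x$.

The order of the constraints affects the number of trials in a sweep but not its result. The starting points of all sweeps are therefore independent of the order.

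## 3. Upper Bounds on the Number of Trials

Put $w_p=1$ for a prescribed order and $w_p=1/p$ for a uniformly random order. With $\sigma_k$ denoting the $k$-th elementary symmetric polynomial, define

$$\Psi_p(D)=\sum_{k=0}^p\binom Dk2^k\sigma_k(w_1,\dots,w_p).$$

Then $\Psi_0(D)=1$, and the identity $\sum_{i<D}\binom ik=\binom D{k+1}$ gives

$$\Psi_p(D)=\Psi_{p-1}(D)+2w_p\sum_{i=0}^{D-1}\Psi_{p-1}(i).\tag{9}$$

Define also $\ell_0=0$, $\ell_1=1$, and $\ell_{i+1}=\ell_i+\lceil\ell_i/\kappa\rceil$ for $i\ge1$. Note that $\ell_{i+1}-1\le2\ell_i$ for all $i\ge0$.

**LEMMA 1.** *Consider a problem in $\mathcal P(m,n,\kappa)$ and a set $J$ of $p$ constraints. Let $I$ be a set of at most $2\ell_D$ consecutive grid points, none of them in $Q(J)$. A sweep that uses only the constraints in $J$ and starts at the first point of $I$ makes at most $\Psi_p(D)-1$ trials in $I$. For a random order the bound holds in expectation.*

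*Proof.* We use induction on $p$. An empty $I$ receives no trials. This covers $p=0$, since $Q(\emptyset)=[0,1]$.

Let $I$ be nonempty. Call its first $\lceil|I|/2\rceil$ points the left half and number them $1,2,\dots$ from the left. Number the remaining points $1,2,\dots$ from the right. In each half, the points with numbers in $(\ell_i,\ell_{i+1}]$ form a *cell of rank $i$*. There are at most two cells of each rank $0\le i<D$, and they cover $I$.

By (4), the real interval spanned by $I$ does not meet $Q(J)$. Let $W$ be a cell of rank $i$ with leftmost point $y$. There are at least $\ell_i$ points of $I$ on each side of $y$. By (3), some constraint $j(W)\in J$ satisfies

$$u_{j(W)}(y)>0\quad\text{and}\quad u_{j(W)}(y)\ge\ell_i\delta/\kappa.$$

Hence $u_{j(W)}(y)>(|W|-1)\delta$. The function $x+u_{j(W)}(x)$ is nondecreasing, so

$$x+u_{j(W)}(x)>\max W\quad\text{for all }x\in W.\tag{10}$$

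In particular, $j(W)$ is violated throughout $W$. The choice of $j(W)$ does not depend on the order.

Let $j$ be the last constraint of $J$ in the order. Let $x_1<\dots<x_s$ be the trial points in $I$ at which $j$ is the first violated constraint. The other trials in $I$ form $s+1$ sweeps for $J\setminus\{j\}$ through sets $I_0,\dots,I_s$ of consecutive grid points. Here $I_0$ starts at the first point of $I$, and $I_l$ starts where the jump from $x_l$ lands. Each set ends just before the next point $x_{l+1}$, or at the end of $I$, and may be empty.

These sets do not meet $Q(J\setminus\{j\})$. They are determined by $j$ alone, since a sweep for $J\setminus\{j\}$ stops at the first grid point of $Q(J\setminus\{j\})$ whatever the order. The induction hypothesis therefore applies to each of them conditionally on $j$. Moreover,

$$1+\#\{\text{trials in }I\}=\sum_{l=0}^s\big(1+\#\{\text{trials in }I_l\}\big).\tag{11}$$

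Assign $I_{l-1}$ to $x_l$ if $x_l$ lies in the left half, and assign $I_l$ to $x_l$ otherwise. No set is assigned twice, and exactly one remains unassigned. That set contributes at most $\Psi_{p-1}(D)$ to the expectation of (11). If $x_l$ lies in a cell of rank $i$, its set has at most $\ell_{i+1}-1\le2\ell_i$ points and contributes at most $\Psi_{p-1}(i)$.

Finally, $x_l$ violates no constraint of $J$ except $j$. By (10), a cell $W$ can contain such a point only if $j=j(W)$. The jump then leaves $W$, so the cell contains at most one. The event $j=j(W)$ has probability at most $w_p$. Summing over the cells bounds the expectation of (11) by the right-hand side of (9). ∎

**THEOREM 1.** *Let $\kappa\ge1$ and $D=\lceil\kappa n\rceil+1$. On $\mathcal P(m,n,\kappa)$ the algorithm always returns a $\delta$-solution, and its expected number of trials is at most $8\kappa n\,\Psi_m(D)$. The upper bounds in (5)–(7) hold.*

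*Proof.* After Step 2 we have $u_{m+1}(\hat x)\le1$. Suppose that $u_{m+1}(\hat x)\le2h$ at the start of the stage with step $h$. By (3), a global minimizer $x^*$ lies within $2\kappa h$ of $\hat x$. Let $y$ be a feasible grid point within $\delta$ of $x^*$, and let $y_0$ be the largest multiple of $h$ not exceeding $y$.

Since $y-y_0\le h-\delta$, all of $[y_0,y]$ lies within $h$ of $x^*$. A sweep is therefore started at $y_0$, and it finds a feasible point in $[y_0,y]$. After the stage, $u_{m+1}(\hat x)\le h$. Thus the final $\hat x$ is a $\delta$-solution.

There are at most $1+(4\kappa+3)n\le8\kappa n$ sweeps. Since $\ell_D\ge(1+1/\kappa)^{D-1}\ge2^n$, Lemma 1 bounds the expected length of each by $\Psi_m(D)$, including its feasible trial. It remains to estimate $\Psi_m(D)$. We use $n\le D\le3\kappa n$.

For a prescribed order,

$$\Psi_m(D)\le\sum_k\binom{2D}k\binom mk=\binom{2D+m}m\le\big(e(1+2D/m)\big)^m.$$

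If $m<n$, this is at most $(36\kappa n/(m+1))^m$. As $m+1\le2^m$, the total is at most $(72\kappa n/(m+1))^{m+1}$. If $m\ge n$, we instead try all grid points, at a cost of $2^n+1\le3^n\le(1+2n/(m+1))^{m+1}$. This proves the upper bound in (5).

For a random order and any integer $z\ge1$,

$$\sum_k\sigma_k(w_1,\dots,w_m)z^k=\prod_{p=1}^m(1+z/p)=\binom{m+z}z.$$

Consequently,

$$\Psi_m(D)\le\binom{m+z}z\sum_{k=0}^m\frac{(2D/z)^k}{k!}.\tag{12}$$

If $m\le\sqrt n$, take $z=m$. Since $(2D/m)^k\le(2D/m^2)^m m^k$ for $k\le m$, we obtain $\Psi_m(D)\le(8eD/m^2)^m$. Together with $n\le3^m n/m^2$, this gives the upper bound in (6).

If $\sqrt n\le m\le2^n$, then $1\le\Lambda\le2n$. Take $z=\lceil\sqrt{n/\Lambda}\,\rceil\le3\sqrt{n/\Lambda}$. We have $m/z\le e^{\Lambda-1}\sqrt\Lambda\le e^{2\Lambda-2}$, and so

$$\binom{m+z}z\le\big(e(1+m/z)\big)^z\le e^{2\Lambda z}.$$

Now (12) gives $\ln\Psi_m(D)\le2\Lambda z+2D/z\le6(1+\kappa)\sqrt{n\Lambda}$. The upper bound in (7) follows. ∎

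## 4. Lower Bounds for All Index Methods

We construct random problems on a tree of intervals. Fix an integer $B\ge2$ and a number $\rho>0$ such that

$$\theta:=\frac{1-B\rho}{B-1}>\rho.$$

The root is $[0,1]$. A node of depth $d$ is a closed interval of length $\rho^d$. It has $B$ children of length $\rho^{d+1}$, separated by gaps of length $\theta\rho^d$. The first and last children share an endpoint with their parent. The *leaves* are the nodes of depth

$$H=\lfloor n/\log_2(1/\rho)\rfloor,$$

so their length is at least $\delta$.

At every node of depth less than $H$, independently, *mark* one child chosen uniformly at random. A leaf is *wrong at depth $d$* if its path from the root leaves the node of depth $d$ through an unmarked child. Exactly one leaf, the *marked leaf*, is nowhere wrong.

For $0\le d<H$ fix a set $A_d\subseteq\{1,\dots,m+1\}$ containing $m+1$. It lists the functions that detect a wrong turn at depth $d$. On a leaf put

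$$g_j=\theta\rho^d,\quad\text{where }d\text{ is the least wrong depth with }j\in A_d,\tag{13}$$

and put $g_j=0$ if there is no such depth. On a gap with endpoints $y,y'$ between adjacent leaves, put

$$g_j(x)=\min\{g_j(y)+|x-y|,\ g_j(y')+|x-y'|\}.\tag{14}$$

**LEMMA 2.** *For all sets $A_d$ and all marks, the problem (13), (14) with $K_j=1$ belongs to $\mathcal P(m,n,\kappa)$ whenever $\kappa\ge1+2/\theta$. If $B=2$, it suffices that $\kappa\ge(1+\rho)/(1-2\rho)$. The $\delta$-solutions are exactly the points of the marked leaf.*

*Proof.* Two leaves whose paths separate at a node of depth $d$ are at least $\theta\rho^d$ apart. The values of $g_j$ on them are either equal or both in $[0,\theta\rho^d]$. Thus $g_j$ is 1-Lipschitz on the leaves, and (14) extends it with the same constant.

All functions vanish on the marked leaf and are positive in the gaps. Hence $g^*=0$, and every $Q(J)$ with $J\ne\emptyset$ is a union of leaves. This gives (4). On any other leaf, $g_{m+1}\ge\theta\rho^{H-1}>\delta$, which proves the last assertion.

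To check (3), fix $J\ne\emptyset$ and write $U=U_J$ and $\Delta(x)=\operatorname{dist}(x,Q(J))$. Suppose that $y$ lies in a leaf and $U(y)=\theta\rho^d$. Follow the path of $y$ to depth $d$ and the marks from there on. This leads to a leaf in $Q(J)$ inside the same node of depth $d$. Therefore

$$\Delta(y)\le U(y)/\theta\quad\text{on all leaves}.\tag{15}$$

If $x$ lies in a gap and $y$ is the nearer endpoint, then $|x-y|\le U(x)$ and $U(y)\le2U(x)$. By (15), $\Delta(x)\le(1+2/\theta)U(x)$.

Now let $B=2$, so that $\theta=1-2\rho$ and $\rho<1/3$. Let $x$ lie in the gap, of length $G$, between the two children of a node $v$. Suppose first that the path to $v$ is wrong at a depth $d$ with $A_d\cap J\ne\emptyset$. For the least such $d$ we have $U(x)\ge\theta\rho^d$ and $\Delta(x)\le\rho^d$, as required.

Otherwise, let $y'$ be the endpoint of the gap in the marked child, and let $y$ be the other endpoint. Then $U(y')\le\rho G$. Put $t=|x-y|$ and $t'=|x-y'|$.

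If $t'<G/3$, the second term in (14) is the smaller one for every $j\in J$. Then $U(x)=t'+U(y')\ge\theta\Delta(x)$ by (15).

If $t'\ge G/3$, then (15) gives

$$\Delta(x)\le\frac{t+U(y)}\theta,\qquad \Delta(x)\le t'+\frac{\rho G}\theta\le\frac{1+\rho}\theta\,t'.$$

Choosing $j\in J$ with $g_j(y)=U(y)$ shows that $U(x)\ge\min\{t+U(y),t'\}$. Hence $\Delta(x)\le(1+\rho)U(x)/\theta$. ∎

Number the constraints in the order in which they are evaluated, and put $\tau_d=\min A_d$. A *chain* is a set of depths $d_1<\dots<d_k$ with $\tau_{d_1}>\dots>\tau_{d_k}$. The empty set is a chain. Define

$$\beta=\frac{B-1}2,\qquad Z=\sum_{\text{chains }\Gamma}\beta^{|\Gamma|}.\tag{16}$$

**LEMMA 3.** *Let $T$ be the number of the first trial in the marked leaf. For every index method, even one that knows the tree and the sets $A_d$,*

$$\mathsf P\{T\le t\}\le2t/Z\quad(t>0),\qquad \mathsf E\,T\ge Z/2.\tag{17}$$

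*Proof.* Condition on the random choices of the method. Fix an integer $t$ and stop after $\min\{T,t\}$ trials. A trial in a gap has index 1, and by (14) its result is determined by trials at the two endpoints. We can therefore simulate the run by at most $2\min\{T,t\}$ trials in leaves. Let $S=1$ if one of these lies in the marked leaf, and $S=0$ otherwise.

We regard a trial in a leaf as a sequence of *inspections*. Go through the depths in increasing lexicographic order of $(\tau_d,d)$. At depth $d$, inspect whether the path of the leaf leaves its node of depth $d$ through the marked child. Stop at the first failure.

If the failure occurs at depth $d$, the trial has index $\tau_d$ and returns the values $0,\dots,0,\theta\rho^d$. If there is no failure, all values are zero. So the outcomes of the inspections determine the result of the trial.

Let $P_d$ be the number of distinct nodes of depth $d$ at which an inspection is passed during the run. Let $F_d$ be the number of distinct pairs (node of depth $d$, child) at which an inspection fails. We claim that

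$$\mathsf EF_d\ge\beta\,\mathsf EP_d,\tag{18}$$

$$P_d\ge S+\sum_{d'<d,\ \tau_{d'}>\tau_d}F_{d'}.\tag{19}$$

To prove (18), fix a node $v$ and the marks at all other nodes. Run the simulation, declaring every inspection at $v$ a failure, until the run ends or all children of $v$ have been inspected. Let $v_1,\dots,v_s$ be the distinct children inspected, in order of first appearance.

The actual run agrees with this one until the marked child of $v$ is inspected. Thus an inspection at $v$ is passed with probability $s/B$, and $v_i$ yields a failure with probability at least $1-i/B$. Since $s\le B$,

$$\sum_{i=1}^s\Big(1-\frac iB\Big)=\frac sB\Big(B-\frac{s+1}2\Big)\ge\beta\,\frac sB.$$

Averaging over the other marks and summing over the nodes of depth $d$ gives (18).

To prove (19), choose for each failed pair counted on the right a trial that failed there. This trial had already passed its inspection at depth $d$, because $\tau_d<\tau_{d'}$. Map the pair to the node of depth $d$ on the path of the trial.

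This node determines all turns at depths less than $d$. The pair is the first wrong one among these turns in the order of inspection, so it can be recovered from the node. Hence the map is injective. If $S=1$, the trial in the marked leaf supplies one more node, since its path has no wrong turn. This proves (19).

From (18) and (19), induction on $d$ gives

$$\mathsf EF_d\ge\mathsf ES\sum_{\text{chains }\Gamma,\ \max\Gamma=d}\beta^{|\Gamma|}.$$

Each trial has at most one failure, and a trial in the marked leaf has none. Therefore

$$2\,\mathsf E\min\{T,t\}\ge\mathsf ES+\sum_d\mathsf EF_d\ge Z\,\mathsf ES\ge Z\,\mathsf P\{T\le t\}.$$

The first inequality in (17) follows. The second is trivial if $\mathsf P\{T=\infty\}>0$, and otherwise follows as $t\to\infty$. ∎

For a given $\kappa>1$, the *binary construction* will mean the choice

$$B=2,\qquad\rho=\min\Big\{\frac14,\frac{\kappa-1}{2\kappa+1}\Big\}.$$

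By Lemma 2 its problems belong to $\mathcal P(m,n,\kappa)$. For large $n$ we have $c_1n\le H\le n$. Here and below, $c_1,c_2,c_3$ are positive constants depending only on $\kappa$.

**THEOREM 2.** *For $\kappa>1$ and $n\ge n_0(\kappa)$, the lower bound in (5) holds. Moreover, if $B\ge2$ is an integer, $\kappa\ge4B$ and $m\ge n$, then*

$$N(m,n)\ge\frac{\delta^{-\alpha}}{B+1},\qquad\alpha=\frac{\ln((B+1)/2)}{\ln(2B)}.\tag{20}$$

*Proof.* The worst-case cost is at least the mean cost over our random problems, so it suffices to estimate $Z$.

Take the binary construction. Divide the depths into $m+1$ consecutive, possibly empty blocks whose sizes $L_0,\dots,L_m$ differ by at most one. In block $i$ put $A_d=\{m+1-i,\,m+1\}$. Choosing at most one depth from each block gives a chain. Hence

$$Z\ge\prod_{i=0}^m\Big(1+\frac{L_i}2\Big)\ge\Big(1+\frac H{4(m+1)}\Big)^{m+1}.$$

For $H\ge m+1$ the last step uses $L_i\ge H/(2(m+1))$. For $H<m+1$ the product equals $(3/2)^H\ge e^{H/4}$, which also suffices. Lemma 3 now gives the lower bound in (5).

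For (20), take $\rho=1/(2B)$, so that $1+2/\theta=4B-3\le\kappa$. Put $A_d=\{m+1-d,\,m+1\}$. Every set of depths is a chain, and so $Z=((B+1)/2)^H$. It remains to use $H>n/\log_2(2B)-1$. ∎

Since $\alpha\to1$ as $B\to\infty$, the exponent in (20) approaches that of trying every grid point.

The problems just constructed depend on an unfavourable order. We next choose the sets $A_d$ so that they remain hard when the method selects the order.

**THEOREM 3.** *For $\kappa>1$ and $n\ge n_0(\kappa)$, the lower bounds in (6) and (7) hold in the stated ranges of $m$.*

*Proof.* We use the binary construction. A depth *labelled* by a constraint, or by a group of constraints, has $A_d$ equal to that label together with $m+1$. An unlabelled depth has $A_d=\{m+1\}$.

Let $\omega_s$ be the word $1,2,\dots,s$ repeated $s$ times. It contains every sequence of distinct letters as a subsequence: take the $i$-th letter from the $i$-th repetition.

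Consider first the case $m\le\sqrt n$. Put

$$H'=\lfloor H/2\rfloor,\qquad s=\min\{m,\lfloor\sqrt{H'}\rfloor\},\qquad L=\lfloor H'/s^2\rfloor\ge1.$$

Leave the first $H-H'$ depths unlabelled. Divide the next $s^2L$ depths into blocks of size $L$, and label the blocks by the letters of $\omega_s$. Leave any remaining depths unlabelled.

Whatever order the method chooses, list the constraints $1,\dots,s$ from the last evaluated to the first. This list selects $s$ blocks along which $\tau_d$ decreases. Using also the initial unlabelled depths, we get

$$Z\ge(1+H/4)(1+L/2)^s\quad\text{for every order}.\tag{21}$$

If $s=m$, then $L\ge H'/(2m^2)$. If $s<m$, then $c_2\sqrt n\le s<m\le\sqrt n$, so $s\ge c_2m$ and $n/m^2\le c_2^{-2}$. In both cases $(1+L/2)^s\ge(1+cn/m^2)^m$ for a small enough $c$. Lemma 3 gives the lower bound in (6).

Consider now the case $\sqrt n\le m\le2^n$. Put

$$q=\min\{H,\lfloor\log_2(1+m/\sqrt n)\rfloor\},\qquad s=\lfloor\sqrt{H/q}\rfloor.$$

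Then $q,s\ge1$ and $s(2^q-1)\le m$. Also $q\ge c_3\Lambda$, because $\Lambda\le2n$.

Choose disjoint groups $G_{i,l}$ of constraints, for $0\le i<q$ and $1\le l\le s$, with $|G_{i,l}|=2^i$. Divide the first $qs^2$ depths into $q$ consecutive segments of size $s^2$. Label segment $i$ by the word $\omega_s$, with the letter $l$ standing for $G_{i,l}$. Leave the other depths unlabelled.

Before presenting the problem, permute the names of the constraints uniformly at random. The order of evaluation is then uniform relative to the groups, whichever order the method chooses. It is also independent of the marks.

We may generate a uniform order by giving the constraints independent times $X_j$ with $\mathsf P\{X_j>t\}=2^{-t}$, and evaluating them by increasing time. Call $G_{i,l}$ *good* if the least time in it lies in $(2^{-i},2^{1-i}]$. These events are independent, and each has probability $1/2-1/4=1/4$.

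List the good groups by decreasing least time. Groups with smaller $i$ come first, so the list is a subsequence of the labels. Thus there is a chain whose length $Y$ is the number of good groups. All its subsets are chains, whence

$$\mathsf EZ\ge\mathsf E(3/2)^Y=(9/8)^{qs}.$$

Since $qs\ge\frac12\sqrt{Hq}\ge\frac12\sqrt{c_1c_3n\Lambda}$, Lemma 3, applied conditionally on the order, gives the lower bound in (7). ∎

*Remark 1.* For fixed $m$, even the best order chosen with hindsight does not change the power of $n$. Let $Z_0$ be the right-hand side of (21), and run any index method under each of the $m!$ orders. By (17), the probability that some run succeeds within $Z_0/(4\,m!)$ trials is at most $1/2$. So on some problem the shortest of these runs has expected length $\Omega(n^{m+1})$.

*Remark 2.* The examples can be made strictly feasible. Wherever a constraint vanishes on a leaf, replace it by minus the distance to the nearer endpoint of that leaf. This preserves (2)–(4) and gives the method no new information.

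## 5. Comparison with Other Methods

We first consider the algorithm of [1], with reliability parameter $r>1$ and lower threshold $\xi>0$ for the Lipschitz estimates.

**PROPOSITION 1.** *For all $m,n\ge1$ there is a problem in $\mathcal P(m,n,1)$ on which the first $2^{n-1}+1$ trials of that algorithm are infeasible, for all $r$ and $\xi$.*

*Proof.* Let $E$ be the union of the intervals $[(2i+\frac12)\delta,(2i+\frac32)\delta]$, $0\le i<2^{n-1}$. Put $g_j(x)=\operatorname{dist}(x,E)$ for $j\le m$, put $g_{m+1}(x)=x$, and take $K_j=1$. The minimizer is $\delta/2$, and (3), (4) hold with $\kappa=1$.

The algorithm starts at $0$ and $1$. As long as all trial points are multiples of $2\delta$, they all have index 1 and value $\delta/2$. All observed slopes are then zero, and all local estimates equal $\xi$. By formulas (10) and (12) of [1], an interval of length $\Delta$ has characteristic $r\xi\Delta-2\delta$, and the selected interval is bisected. Thus a longest interval is bisected at each iteration until all multiples of $2\delta$ have been tried. ∎

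A trial of a penalty method evaluates all $m+1$ functions, whether or not the point is feasible. The next statement uses the standard exact penalty argument (see [10]).

**PROPOSITION 2.** *On $\mathcal P(m,n,\kappa)$, a penalty method finds a $\delta$-solution in $O(\kappa^2n)$ trials, uniformly in $m$.*

*Proof.* Put $V=U_{\{1,\dots,m\}}$ and $\Phi=u_{m+1}+(\kappa+1)V$. The method can evaluate $\Phi$ up to an additive constant. This function has Lipschitz constant $\kappa+2$ and vanishes on the set $X^*$ of global minimizers.

Comparison with a nearest feasible point gives $u_{m+1}\ge-\kappa V$. Hence, by (3),

$$\Phi(x)\ge\max\{V(x),u_{m+1}(x)\}\ge\operatorname{dist}(x,X^*)/\kappa.$$

For $h=1,\frac12,\dots,\delta$, evaluate $\Phi$ on a mesh of step at most $h/(\kappa+2)$. For $h=1$ the mesh covers $[0,1]$. Later it covers the points of $[0,1]$ within $2\kappa h$ of the best point so far. By induction, each covered region meets $X^*$, and the best point after the stage has $\Phi\le h$. Each stage takes $O(\kappa^2)$ trials.

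Finally, try all grid points within $(\kappa+1)\delta$ of the best point. One of them is feasible and lies within $\delta$ of $X^*$. ∎

**TABLE I.** Worst-case expected numbers of trials on $\mathcal P(m,n,\kappa)$ for fixed $\kappa>1$ and $n=\log_2(1/\delta)\to\infty$.

| Method | $m$ fixed | $m=n$ |
|---|---|---|
| Algorithm of [1] | $>2^{n-1}$ | $>2^{n-1}$ |
| Best index method, prescribed order | $\Theta(n^{m+1})$ | $2^{\Theta(n)}$ |
| Best index method, order chosen once | $\Theta(n^{m+1})$ | $\exp\Theta(\sqrt{n\log n})$ |
| Exact penalty method | $O(n)$ | $O(n)$ |

The separation remains if function evaluations are counted instead of trials, since this multiplies the last row by only $m+1$. Unlike the other methods in the table, the algorithm of [1] does not use $\kappa$ or the $K_j$. The hard problems have many short components, so these bounds do not conflict with the experiments in [1].

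## 6. Conclusions

For problems with linear error bounds and known constants, we have found the worst-case cost of the index scheme up to the constants $c$ and $C$ in (5)–(7). With a fixed number of constraints, each constraint costs one factor of $\log(1/\delta)$. No local tuning or other rule for placing trials can remove these factors. With $\log_2(1/\delta)$ constraints, one random permutation turns a power of $1/\delta$ into a subpolynomial cost.

The lower bounds hold for every larger class of problems, including that of [1]. The upper bounds use (3) and (4), and so do not cover smooth interior minima. Methods that keep changing the order during the search, as in [8], lie outside our lower bounds.
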